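\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\providecommand{\QED}{$\blacksquare$}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\hH}{\widehat{H}}
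\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Error}{\mathrm{Error}}
\allowdisplaybreaks

\title{Smooth Encoders and the Optimal Error Exponent in Fixed-rate Universal Coding of Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper aims to reach the optimal error exponent of fixed-rate universal source coding with a smooth encoder. Smooth means that changing one source symbol changes at most a constant number of codeword symbols, as with a matrix of bounded column weight. For a finite alphabet and $R_0>0$, we prove that there is a smooth non-linear function such that every sequence of length $n$ and empirical entropy $H$ is determined by the first $n\max\{H,R_0\}+o(n)$ bits of its image. Truncating this one function gives the optimal exponent for every memoryless source and every rate above $R_0$, except possibly at the logarithm of the support size. In general no linear encoder attains this exponent. The smoothness constant depends only on the alphabet and $R_0$, and no efficient algorithm is claimed. We also treat classes of uniformly mixing Markov sources, a linear-time encoder with the random coding exponent, and universal channel codes with untransmitted bits.
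\end{abstract}

\section{Introduction}

Muramatsu and Miyake \cite{MM} derived fixed-rate universal source and channel codes from the hash property of an ensemble of functions \cite{HASH}. Their source code consists of a possibly non-linear function and a minimum-entropy decoder. For a memoryless source $X$ and a rate $R$, they bound the ensemble average of the error probability by $2^{-n[F_X(R)-o(1)]}+\beta_A$, where
\[
 F_X(R)\equiv\min_{\nu}\left[D(\nu\|\mu_X)+|R-H(\nu)|^+\right]
\]
and $\beta_A$ is a vanishing parameter of the ensemble.\footnote{Theorem 1 of \cite{MM} is printed with the infimum of $F_X(R)$ over all $X$ with $H(X)<R$, which is zero for $R\le\log|\X|$. We compare our results with the stronger bound obtained in its proof.} Their main example is an ensemble of matrices whose column weight grows logarithmically in $n$.

However, $F_X(R)$ is in general smaller than the optimal exponent
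\[
 E_X(R)\equiv\min_{\nu:H(\nu)\geq R}D(\nu\|\mu_X),
\]
and matrices have two inherent limitations. Even dense matrices can fail to attain $E_X(R)$ (Remark \ref{rem:linear}). Binary matrices of bounded column weight cannot even approach the entropy of a biased binary source with positive entropy \cite{GA63}\cite{SU03}. Our purpose is to remove both limitations at once. We call a function {\em $\tau$-smooth} if changing one input symbol changes at most $\tau$ output symbols. A matrix is $\tau$-smooth exactly when its column weights are at most $\tau$.

The main result is Theorem \ref{thm:main}. It gives one $\tau$-smooth function, with constant $\tau$, that serves all rates above a given $R_0>0$. At rate $R$ it makes no error on any sequence with empirical entropy at most $R-o(1)$. Compared with \cite[Theorem 1]{MM}, the exponent rises from $F_X$ to $E_X$, the term $\beta_A$ disappears, and the logarithmic weight becomes a constant. The same function can also reach the entropy rate, above $R_0$, of all Markov sources with given bounds on order, mixing and predictability. Two further results follow from the same lemmas. Theorem \ref{thm:fast} attains $F_X$ with a smooth linear-time encoder and the decoder of \cite{MM}. Theorem \ref{thm:channel} removes the additive terms from the channel coding bound of \cite{MM} by using matrices of bounded column weight, at the price of untransmitted bits and a restricted message set.

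Without smoothness, $E_X$ is attained universally by enumerating the sequences of low entropy \cite[Theorem 2.15]{CK}, and $F_X$ is attained by dense matrices in \cite{CSI82}. The closest earlier work that we know is that of Montanari and Mossel \cite{MoMo08}. They introduced smooth compression and reached the entropy with non-linear smooth codes for a dense set of memoryless sources, where the code is designed for the source. The universal scheme in \cite{VT} has an average update cost that grows as the rate approaches the entropy. The worst-case cost in \cite{VCT} is $O(\varepsilon^{-1}\log\log n)$ at a gap $\varepsilon$. The data structure in \cite{BHKLZ} counts updates in machine words rather than symbols, and limits on the rate under related constraints are studied in \cite{WG}. To our knowledge, neither universality nor the exponent $E_X$ has been obtained with a constant $\tau$ and no loss of rate.

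Several of our tools are borrowed. Uniform symbols are extracted from type classes as in Elias \cite{EL72}. Our counter is a form of parenthesis matching, whose stability was used for Lipschitz maps in \cite{BCS}. Regular ensembles and their Fourier analysis go back to Gallager \cite{GA63}. List sizes of such ensembles are bounded in \cite{MRRSW} with a weight that grows as the gap shrinks. The successive choice of independent members of a list is due to Zyablov and Pinsker \cite{ZP81}. Untransmitted bits come from MacKay--Neal codes \cite{MAC99}, and they are known to allow capacity to be reached with bounded degrees on symmetric channels \cite{WM}\cite{KA26}.

\section{Definitions and Notations}

The alphabets $\X$ and $\Y$ are finite and $|\X|\geq2$. We fix a prime $p$ and write $\F\equiv\mathrm{GF}(p)$. Logarithms have base $2$, distance means Hamming distance, and $|\theta|^+\equiv\max\{\theta,0\}$. The letter $C$ denotes a constant that may change from line to line but never depends on $n$, the source or the channel.

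As in \cite{MM}, $A\xx$ is the value at $\xx$ of a possibly non-linear function $A$, and $\C_A(\cc)\equiv\{\xx:A\xx=\cc\}$. We write $H$ for entropy, $D$ for divergence, $\nu_{\xx}$ for the type of $\xx$, and $H(\xx)$ and $H(\xx|\yy)$ for empirical entropies. The set of sequences of type $U$ is $\T_U$, and the set of sequences of conditional type $V|U$ given $\xx$ is $\T_{V|U}(\xx)$.

Let $r\equiv\lceil\log|\X|/\log p\rceil$ and fix an injection $\X\to\F^r$. For a word $\xx$ of length at most $n$, let $\iota(\xx)\in\F^{rn}$ be its symbolwise image, padded with zeros.

The state of a Markov source $\mu$ of order $d\geq0$ is the word $s\in\X^d$ formed by the last $d$ symbols. We write $\mu(\xx|s)$ for the probability of the word $\xx$ from state $s$.

\begin{df}
A Markov source $\mu$ of order $d$ is {\em $t$-regular} if
\begin{itemize}
 \item there is a state $s^*$ such that, from every state, the state after $t$ steps is $s^*$ with probability at least $1/t$, and
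 \item $\mu(\xx|s)\leq1/2$ for all $\xx\in\X^t$ and all $s$.\hfill\QED
\end{itemize}
\end{df}

The class of $t$-regular sources is compact and increases with $t$. Every irreducible aperiodic source with positive entropy rate belongs to it when $t$ is large. For given $d$ and $t$, we define
\[
 \hH(\xx)\equiv\min\left\{H(\xx),\ \min_{\mu,s}\frac1n\log\frac1{\mu(\xx|s)}\right\},
\]
where $\mu$ ranges over the $t$-regular sources of order $d$ and an empty minimum is $\infty$. For memoryless sources it suffices to take $d=0$ and $t=1$, and then $\hH(\xx)=H(\xx)$.

The {\em Markov type} of a word consists of its first $d$ symbols and the numbers of occurrences of all words of length $d+1$. Words of length $n\geq d$ have at most $|\X|^d[n+1]^{|\X|^{d+1}}$ Markov types. Both $\mu(\xx|s)$ and $H(\xx)$ depend on $\xx$ only through its Markov type.

\section{Hash Property with Bounded Column Weight}

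The hash property of \cite{HASH} bounds the collisions within a set in terms of its cardinality. In this section, we state that matrices of bounded column weight satisfy such a bound when cardinality is replaced by a larger quantity. We then construct a smooth injection after which this replacement costs only a polynomial factor. The proofs are given in Section \ref{sec:proof}.

\begin{df}
A {\em test function} on $\F^N$ is a function $g(\ww)=\sum_{i=1}^Ng_i(w_i)$, where each $g_i:\F\to\mathbb{R}$ satisfies $\sum_{a\in\F}g_i(a)=0$. Let $\|g\|^2\equiv\sum_i\max_ag_i(a)^2$. For $\kappa>0$, the {\em $\kappa$-size} of $\cS\subset\F^N$ is
\[
 |\cS|_\kappa\equiv\sup_g\ e^{-\kappa\|g\|^2}\sum_{\ww\in\cS}e^{g(\ww)},
\]
where $g$ ranges over the test functions.\hfill\QED
\end{df}

The $\kappa$-size is monotone and subadditive in $\cS$, invariant under translation, and non-increasing in $\kappa$.

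Given an integer $k$ and $0<\rho<1$, we generate an $N\times N$ matrix $G\equiv G'+G''$ over $\F$ as follows, where all choices are independent.
\begin{enumerate}
 \item Give $k$ sockets to every row and every column. Join the row sockets to the column sockets by a uniformly random bijection. Let $G'_{ji}$ be the number of joins between row $j$ and column $i$, modulo $p$.
 \item Let $l_0\equiv\lceil\rho N\rceil$ and start from $G''=0$. In each column, three times, add $1$ to an entry chosen uniformly from the first $l_0$ rows.
\end{enumerate}
Every column of $G$ has weight at most $k+3$. Let $G_l$ consist of the first $l$ rows of $G$.

\begin{lem}
\label{lem:hash}
For given $p$, $\kappa\geq1$ and $\rho$, there is $k$ such that, for all sufficiently large $N$, there is an event $\E$ with $\Pr(\E)\geq1/2$ satisfying
\begin{align}
 \sum_{\ww'\in\cS\setminus\{\ww\}}\Pr\left(\E,\ G_l\ww'=G_l\ww\right)
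 &\leq\frac{[kN+1]^{2p}|\cS|_\kappa}{p^l}
 \label{eq:pair}\\
 \Pr\left(\E,\ |\cS\cap\C_{G_l}(\cc)|>p^{p^J}\right)
 &\leq\left[\frac{[kN+1]^{2p^J}|\cS|_\kappa}{p^l}\right]^J
 \label{eq:load}
\end{align}
for all integers $l\in[\rho N,N]$ and $J\geq1$ and all $\cS\subset\F^N$, $\ww\in\F^N$ and $\cc\in\F^l$.\hfill\QED
\end{lem}

The point of this lemma is that $k$ depends neither on $J$ nor on how close $p^l$ is to $|\cS|_\kappa$.

Next, we construct the injection. Fix a block length $b\geq d$. Within each Markov type of words in $\X^b$, give each of the $p^2$ labels $(u,v)\in\F^2$ to the same number of words, as many as possible. Give the label $\bot$ to the remaining words, of which there are fewer than $p^2$.

Let $m\equiv\lfloor n/[2b]\rfloor$. Given a word of length at least $mb$, we start with a counter $Q=0$ and process its first $m$ blocks of length $b$ in order. The $i$-th block produces $z_i\in\F$ as follows.
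\begin{enumerate}
 \item If its label is $\bot$, let $z_i\equiv0$ and increase $Q$ by one.
 \item If its label is $(0,v)$ and $Q>0$, let $z_i\equiv v$ and decrease $Q$ by one.
 \item Otherwise, let $z_i\equiv u$, where $(u,v)$ is its label.
\end{enumerate}
The first rule creates a surplus of zeros, and the second rule cancels it exactly in the steady state. Let $\zz(\cdot)\in\F^{rn}$ be the periodic extension of $(z_1,\ldots,z_m)$.

We split $\xx\in\X^n$ into its first $\lfloor n/2\rfloor$ symbols $\xx'$ and the remainder $\xx''$, and define
\[
 W\xx\equiv\bigl(\zz(\xx'),\ \zz(\xx')+\iota(\xx''),\ \zz(\xx''),\ \zz(\xx'')+\iota(\xx')\bigr)\in\F^{4rn}.
\]

\begin{lem}
\label{lem:W}
For given $\X$, $p$, $d$, $t$ and $R_0>0$, there are $b$, $\kappa\geq1$ and $C$ such that the following holds for all sufficiently large $n$. The function $W$ is injective, $25rb$-smooth and computable with $O(n)$ arithmetic operations, and
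\begin{equation}
 \bigl|\{W\xx:\hH(\xx)\leq h\}\bigr|_\kappa\leq n^C2^{nh}
 \quad\text{for all } h\geq R_0.
 \label{eq:size}
\end{equation}
\hfill\QED
\end{lem}

\section{Fixed-rate Lossless Universal Source Coding}

In this section, we use a function of the form
\[
 A\xx\equiv(\mathrm{tag}(\xx),\ GW\xx),
\]
where the tag has length $O(\sqrt n)$ and five non-zero symbols. It is specified in Section \ref{sec:proof-main}. For a rate $R\leq\log|\X|$, the encoder $\varphi_R$ outputs the first $\lfloor nR/\log p\rfloor$ symbols of $A\xx$. The decoder $\varphi_R^{-1}$ outputs the sequence with the received codeword if it is unique, and declares a failure otherwise. We write $\Error_X(A,R)$ for the probability that $\varphi_R^{-1}(\varphi_R(\xx))\neq\xx$ under the source $X$.

The following is our main theorem.

\begin{thm}
\label{thm:main}
Fix $\X$, $p$, $d\geq0$, $t\geq1$ and $0<R_0<\log|\X|$. There are constants $\tau$ and $C$, depending only on these parameters, such that for all sufficiently large $n$ there is a $\tau$-smooth function $A$ with the following property, where $\varepsilon_n\equiv C/\log\log n$. Every $\xx\in\X^n$ is distinguished from all other members of $\X^n$ by the first
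\begin{equation}
 \left\lfloor\frac{n\bigl[\max\{\hH(\xx),R_0\}+\varepsilon_n\bigr]}{\log p}\right\rfloor
 \label{eq:prefix}
\end{equation}
symbols of $A\xx$. Consequently, for all $R\in[R_0+\varepsilon_n,\log|\X|]$,
\begin{equation}
 \Error_X(A,R)\leq[n+1]^{|\X|}\,2^{-nE_X(R-\varepsilon_n)}
 \label{eq:main}
\end{equation}
for every stationary memoryless source $X$, and
\begin{equation}
 \Error_X(A,R)\leq\Pr\left(\frac1n\log\frac1{\mu(X^n|s)}>R-\varepsilon_n\right)
 \label{eq:markov}
\end{equation}
for every $t$-regular source $\mu$ of order $d$ and every initial state $s$.\hfill\QED
\end{thm}

By the ergodic theorem, the right hand side of (\ref{eq:markov}) vanishes when the entropy rate is below a fixed $R$. Since divergence is lower semicontinuous on a compact set, we have $E_X(R-\varepsilon_n)\to E_X(R)$. For $R<\log|\mathrm{supp}\,\mu_X|$, no sequence of codes of rate $R$ has an exponent larger than $E_X(R)$ \cite[Theorem 2.15]{CK}. For $R>\log|\mathrm{supp}\,\mu_X|$, we have $E_X(R)=\infty$. This gives the following corollary.

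\begin{cor}
The functions in Theorem \ref{thm:main} satisfy
\[
 \liminf_{n\to\infty}\frac1n\log\frac1{\Error_X(A,R)}\geq E_X(R)
\]
for every $R\in(R_0,\log|\X|]$ and every stationary memoryless source $X$. If $R\neq\log|\mathrm{supp}\,\mu_X|$, this exponent is optimal among all codes of rate $R$, including those designed for $X$.\hfill\QED
\end{cor}

\begin{rem}
\label{rem:linear}
We always have $E_X(R)\geq F_X(R)$, and the difference cannot in general be made up by linear encoders. Let $\X=\mathrm{GF}(2)$ and $\mu_X(1)=\theta\equiv10^{-3}$, and let $R<1$ be the binary entropy of $0.4$. Then $F_X(R)\leq R<1$ and $E_X(R)>3$. By the Plotkin bound, the kernel of any binary matrix with at most $nR$ rows contains a vector $\vv\neq\zero$ of weight at most $n/2+o(n)$. At most one of $\xx$ and $\xx+\vv$ is decoded correctly, so every decoder has error probability at least
\[
 \frac12\sum_{\xx}\min\{\mu_X(\xx),\mu_X(\xx+\vv)\}\geq\left[2\sqrt{\theta[1-\theta]}\right]^{n/2+o(n)}.
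\]
The exponent of this bound is less than $2$.\hfill\QED
\end{rem}

\begin{rem}
When $|\X|$ is a power of $p$, grouping the output symbols gives codewords over $\X$, as in \cite{MM}, without increasing $\tau$. The constant $\tau$ obtained in the proof is large and we have not optimized it.\hfill\QED
\end{rem}

We compute the tag by exhaustive search. If the tag is omitted, encoding takes linear time and the exponent of \cite{MM} is still attained.

\begin{thm}
\label{thm:fast}
Fix $\X$, $p$ and $0<R\leq\log|\X|$, and let $l\equiv\lfloor nR/\log p\rfloor$. There are constants $\tau$ and $C$ such that for all sufficiently large $n$ there is a $\tau$-smooth function $A:\X^n\to\F^l$, computable with $O(n)$ arithmetic operations, with the following property. With the decoder $g_A(\cc)\equiv\arg\min_{\xx\in\C_A(\cc)}H(\xx)$, the error probability is at most
\[
 n^C2^{-nF_X(R)}
\]
for all stationary memoryless sources $X$ simultaneously.\hfill\QED
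\end{thm}

\section{Fixed-rate Universal Channel Coding}

In this section, $p=2$. We modify the construction of \cite[Section V]{MM} by attaching to a channel input $\xx$ a vector $\uu\in\F^{rn}$ that is not transmitted. This vector takes the place of $\zz$, and so all the functions can be linear.

Fix a type $U$ and rates $R_A,R_B\geq0$ with $R_A+R_B=H(U)$. A code is specified by matrices $A$ and $B$ acting on $(\iota(\xx),\uu)$, a vector $\cc$, and a set $\M$ of values of $B$, which are the messages. We write $A(\xx,\uu)$ and $B(\xx,\uu)$ for short. For $\mm\in\M$, the encoder takes a prescribed pair satisfying
\[
 \xx\in\T_U,\qquad A(\xx,\uu)=\cc,\qquad B(\xx,\uu)=\mm
\]
and sends $\xx$. Given $\yy$, the decoder minimizes $H(\xx'|\yy)$ over the pairs with $\xx'\in\T_U$ and $A(\xx',\uu')=\cc$, and outputs $B(\xx',\uu')$. Let
\[
 F_{Y|X}(R)\equiv\min_{V|U}\left[D(\nu_{V|U}\|\mu_{Y|X}|\nu_U)+|R-H(U|V)|^+\right].
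\]

\begin{thm}
\label{thm:channel}
There are an absolute constant $\tau$ and a constant $C$ depending only on $|\X|$ and $|\Y|$ with the following property. For all sufficiently large $n$ and all $U$, $R_A$ and $R_B$ as above, there is a code such that $A$ and $B$ have column weights at most $\tau$, $|\M|\geq n^{-C}2^{nR_B}$, and every message has error probability at most
\[
 n^C2^{-nF_{Y|X}(R_A)}
\]
on every stationary memoryless channel $\mu_{Y|X}$.\hfill\QED
\end{thm}

\begin{rem}
This is the classical random coding exponent for constant composition codes of rate $R_B$ \cite{CK}, and we do not claim a new channel exponent. The gains over \cite[Theorem 3]{MM} are the bounded weight, the bound on maximal error, and the absence of the additive terms that prevent exponential decay of the bound there. On the other hand, \cite{MM} needs no untransmitted bits and uses all values of $B$ as messages.\hfill\QED
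\end{rem}

\section{Proof of Lemmas and Theorems}
\label{sec:proof}

\subsection{Proof of Lemma \ref{lem:hash}}

We define $\E\equiv\E_1\cap\E_2$, where $\E_1$ concerns distance and $\E_2$ concerns expansion.

First, let $\E_1$ be the event that no non-zero vector in the kernel of $G_{l_0}$ is within distance $2\gamma N$ of a constant vector $(a,\ldots,a)$, $a\in\F$. We show that $\Pr(\E_1^c)\leq1/4$ for large $N$, for some $\gamma\in(0,1/4]$ depending only on $p$ and $\rho$, and in particular not on $k$.

Fix $G'$ and a vector $\vv$ of weight $i\geq1$. Then $G''\vv$ is a sum of $3i$ independent terms, each of which is a non-zero multiple of a random unit vector. We claim that
\begin{equation}
 \Pr(G_{l_0}\vv=\zero\mid G')\leq[8j/l_0]^{j/2}\quad\text{for }1\leq j\leq3i.
 \label{eq:anti}
\end{equation}
We may assume $2j\leq l_0$. Condition on all but $j$ terms. The sum of the remaining terms must equal a fixed vector $\cc'$, and we may assume that its weight is at most $j$. Reveal these terms in order. Call a term old if its row lies in the support of $\cc'$ or was used by an earlier one of them. Given the past, a term is old with probability at most $2j/l_0$. A term that is not old must be cancelled, so it must be followed by an old term in the same row. Hence at least $j/2$ terms are old. This has probability at most $2^j[2j/l_0]^{j/2}$, which proves (\ref{eq:anti}).

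By taking $j=3i$, the non-zero vectors of weight at most $2\gamma N$ contribute at most
\[
 \sum_{1\leq i\leq2\gamma N}\left[\frac{epN}i\right]^i\left[\frac{24i}{\rho N}\right]^{3i/2}
 \leq\sum_{i\geq1}\left[ep\,[24/\rho]^{3/2}\sqrt{2\gamma}\right]^i\leq\frac18
\]
when $\gamma$ is small. At most $p\,[ep/[2\gamma]]^{2\gamma N}$ vectors are within $2\gamma N$ of a non-zero constant vector. Each has weight at least $N/2$, so (\ref{eq:anti}) with $j=\lfloor l_0/32\rfloor$ bounds its probability by $2^{-\lfloor l_0/32\rfloor}$. Their total contribution tends to zero when $\gamma$ is small. This proves the bound on $\Pr(\E_1^c)$.

Next, let $\theta\equiv2\gamma/p^2$ and $\zeta\equiv1/[32p\kappa]$. Call a row {\em heavy} for a set $\I$ of columns if more than $[1-\theta/2]k$ of its sockets are joined to $\I$. Let $\E_2$ be the event that every $\I$ with $|\I|\leq[1-\theta]N$ has at most $\zeta|\I|$ heavy rows.

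The binary divergence satisfies $D(1-\theta/2\,\|\,x)\geq c\log[e/x]$ on $0<x\leq1-\theta$ for some $c=c(\theta)>0$, because the ratio of the two sides is continuous and positive and has a positive limit at $0$. Let $|\I|=i\geq1$ and $j\equiv\lfloor\zeta i\rfloor+1\leq i$. By Lemma \ref{lem:hoeffding}, a given set of $j$ rows consists of heavy rows with probability at most $[eN/i]^{-ckj}$. There are at most $[eN/i]^{2i}$ choices of $\I$ and the rows. Therefore
\[
 \Pr(\E_2^c)\leq\sum_{i=1}^N[eN/i]^{2i-c\zeta ki}\leq\sum_{i\geq1}e^{-2i}<\frac14
\]
if $c\zeta k\geq4$. We fix $k\geq2$ satisfying this condition and
\begin{equation}
 k[1-\theta]^{\theta k/2-2}\leq\frac1{8p\kappa}.
 \label{eq:k}
\end{equation}
Then $\Pr(\E)\geq1/2$.

Now let $\cP$ be a partition of the columns into $K$ cells. Call $\ww\in\F^N$ {\em far from} $\cP$ if its distance from every vector that is constant on each cell exceeds $\gamma N$. Let $\nu_i$ be the type of $\ww$ on the cell containing $i$, let $\omega\equiv e^{2\pi\sqrt{-1}/p}$, and define
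\[
 \sigma_i\equiv\max_{h\in\F\setminus\{0\}}\Bigl|\sum_a\nu_i(a)\omega^{ha}\Bigr|,
 \qquad
 \Sigma(\ww,\cP)\equiv\sum_{i=1}^N\sigma_i^2,
 \qquad
 \Lambda(\ww,\cP)\equiv\sum_{j=1}^N\prod_{q=1}^k\sigma_{i(j,q)},
\]
where $i(j,q)$ is the column joined to the $q$-th socket of row $j$. Only $\Lambda$ is random. We claim that, on $\E_2$,
\begin{equation}
 \Lambda(\ww,\cP)\leq\frac{\Sigma(\ww,\cP)}{4p\kappa}
 \label{eq:Lambda}
\end{equation}
for every $\cP$ and every $\ww$ far from $\cP$.

Since $p$ is prime and $1-\cos[2\pi/p]\geq8/p^2$, we have
\[
 \sigma_i^2\leq1-\frac8{p^2}\Bigl[1-\sum_a\nu_i(a)^2\Bigr]
 \quad\text{and hence}\quad
 1-\sigma_i\geq\frac4{p^2}\Bigl[1-\max_a\nu_i(a)\Bigr].
\]
The sum $\sum_i[1-\max_a\nu_i(a)]$ is the distance from $\ww$ to the nearest vector that is constant on each cell. Thus $\sum_i[1-\sigma_i]\geq2\theta N$. It follows that $\I\equiv\{i:\sigma_i>1-\theta\}$ satisfies $|\I|\leq[1-\theta]N$. We also have $|\I|\leq4\Sigma$ because $\theta\leq1/2$. So the heavy rows contribute at most $4\zeta\Sigma=\Sigma/[8p\kappa]$ to $\Lambda$. Any other row $j$ has at least $\theta k/2$ factors not exceeding $1-\theta$, and contributes at most
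\[
 \sigma_{i(j,1)}\sigma_{i(j,2)}[1-\theta]^{\theta k/2-2}.
\]
Since $\sum_j\sigma_{i(j,1)}\sigma_{i(j,2)}\leq\sum_{j,q}\sigma_{i(j,q)}^2=k\Sigma$, we obtain (\ref{eq:Lambda}) from (\ref{eq:k}).

Next, we evaluate a conditional collision probability. Let $\cF_{\cP}$ be the $\sigma$-field generated by $G''$ and by the cells containing $i(j,q)$ for all $(j,q)$. Then $\Lambda(\ww,\cP)$ is $\cF_{\cP}$-measurable. Given $\cF_{\cP}$, the symbols $w_{i(j,q)}$ belonging to each cell form a uniformly random arrangement of a fixed type, independently for different cells. This is the law of independent symbols with distributions $\nu_{i(j,q)}$, conditioned on having the correct type in every cell. By Lemma \ref{lem:type}, that condition has probability at least $[kN+1]^{-pK}$. For independent symbols the rows are independent, and Fourier inversion shows that the sum in row $j$ takes any given value with probability at most $[1+[p-1]\prod_q\sigma_{i(j,q)}]/p$. Therefore
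\[
 \Pr(G_l\ww=\cc\mid\cF_{\cP})\leq[kN+1]^{pK}p^{-l}e^{p\Lambda(\ww,\cP)}.
\]
Let $\mathcal{D}(\ww,\cP)$ be the event that both $G_l\ww=\cc$ and (\ref{eq:Lambda}) hold. Then
\begin{equation}
 \Pr(\mathcal{D}(\ww,\cP)\mid\cF_{\cP})\leq\psi(\ww,\cP)\equiv[kN+1]^{pK}p^{-l}e^{\Sigma(\ww,\cP)/[4\kappa]},
 \label{eq:step}
\end{equation}
where $\psi$ is not random.

To sum $\psi$, divide $\cS$ into at most $[N+1]^{pK}$ groups according to the types $\nu_i$. Fix a group $\cS'$. Let $h_i$ attain the maximum defining $\sigma_i$, with the same choice throughout each cell, and let $\phi_i\equiv\sum_a\nu_i(a)\omega^{h_ia}$. The test function given by
\[
 g_i(a)\equiv\frac1{2\kappa}\mathrm{Re}\bigl(\overline{\phi_i}\,\omega^{h_ia}\bigr)
\]
satisfies $g(\ww)=\Sigma/[2\kappa]$ on $\cS'$ and $\kappa\|g\|^2\leq\Sigma/[4\kappa]$. Hence $|\cS'|e^{\Sigma/[4\kappa]}\leq|\cS|_\kappa$, and
\begin{equation}
 \sum_{\ww\in\cS}\psi(\ww,\cP)\leq\frac{[kN+1]^{2pK}|\cS|_\kappa}{p^l}.
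 \label{eq:sum}
\end{equation}

We now prove (\ref{eq:pair}). Let $\cP_0$ be the partition with one cell. If $\E$ holds, $\ww'\neq\ww$ and $G_l\ww'=G_l\ww$, then $\ww'-\ww$ is far from $\cP_0$ by $\E_1$. So $\mathcal{D}(\ww'-\ww,\cP_0)$ holds with $\cc=\zero$. Applying (\ref{eq:step}) and (\ref{eq:sum}) to the translate $\cS-\ww$ gives (\ref{eq:pair}).

Finally, we prove (\ref{eq:load}). For vectors $\ww_1,\ldots,\ww_j$, let $\cP_j$ be the coarsest partition on whose cells they are all constant. It has at most $p^j$ cells. Assume that $\E$ holds and $|\cS\cap\C_{G_l}(\cc)|>p^{p^J}$. By $\E_1$, any vector has at most one member of $\C_{G_l}(\cc)$ within distance $\gamma N$. For $j\leq J$, at most $p^{p^J}$ vectors are constant on the cells of $\cP_{j-1}$. We can therefore choose $\ww_1,\ldots,\ww_J\in\cS\cap\C_{G_l}(\cc)$ successively so that $\ww_j$ is far from $\cP_{j-1}$. By (\ref{eq:Lambda}), all the events $\mathcal{D}(\ww_j,\cP_{j-1})$ then hold.

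For any fixed tuple $(\ww_1,\ldots,\ww_J)$, the $\sigma$-fields $\cF_{\cP_j}$ increase with $j$. The event $\mathcal{D}(\ww_j,\cP_{j-1})$ belongs to $\cF_{\cP_j}$ because $\ww_j$ is constant on the cells of $\cP_j$. Then we have
\[
 \Pr\left(\E,\ |\cS\cap\C_{G_l}(\cc)|>p^{p^J}\right)
 \leq\sum_{\ww_1,\ldots,\ww_J\in\cS}\ \prod_{j=1}^J\psi(\ww_j,\cP_{j-1})
 \leq\left[\frac{[kN+1]^{2p^J}|\cS|_\kappa}{p^l}\right]^J,
\]
where the first inequality uses the union bound and (\ref{eq:step}), and the second applies (\ref{eq:sum}) to $\ww_J,\ldots,\ww_1$ in this order.\hfill\QED

\subsection{Proof of Lemma \ref{lem:W}}

Increasing $t$ can only decrease $\hH$. A distribution with entropy at least $R_0/2$ has its largest probability at least $1/|\X|$ and bounded away from $1$. We may therefore assume that $t$ is so large that every memoryless source with entropy at least $R_0/2$ is $t$-regular as a source of order $d$.

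For a $t$-regular source in state $s$, let $\eta_s$ be the probability that the next block has label $\bot$. We fix $b\geq\max\{d,t\}$ so large that
\[
 \eta_s\leq p^2|\X|^d[b+1]^{|\X|^{d+1}}2^{-\lfloor b/t\rfloor}\leq\frac1{8pt}.
\]
Words of the same Markov type are equally likely, so every label $(u,v)$ has probability $[1-\eta_s]/p^2$.

Injectivity and the operation count are clear from the definition of $W$. To prove smoothness, change one block. This may change the output of that block, and the two counters then differ by at most $2$. At each later block, either the outputs agree and the difference is unchanged, or the second rule applies to exactly one of the counters and the difference falls by one. So at most three of $z_1,\ldots,z_m$ change. For large $n$, each $z_i$ occurs at most $4rb$ times in $\zz$. Hence changing one symbol of $\xx$ changes at most $24rb+r\leq25rb$ symbols of $W\xx$.

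Next, we prove that there is $\kappa_0$, depending only on $p$ and $t$, such that
\begin{equation}
 \Ex\bigl[e^{g(z_1,\ldots,z_m)}\bigr]\leq2e^{\kappa_0\|g\|^2}
 \label{eq:mask}
\end{equation}
for every test function $g$ on $\F^m$, every $t$-regular source and every initial state.

The pair $(Q,s)$ observed between blocks is a Markov chain. Let $P$ be its kernel and let $\Phi(Q,s)\equiv2^Q$. We have $P\Phi\leq2\Phi$ everywhere. When $Q>0$,
\[
 \frac{P\Phi}{\Phi}=1+\eta_s-\frac{1-\eta_s}{2p}\leq1-\frac1{4p}.
\]
From any $(0,s)$, the chain moves to $(0,s^*)$ with probability at least $1/t-\eta_s\geq1/[2t]$. Thus Lemma \ref{lem:ergodic} applies to the set $\{Q=0\}$ with $\delta=1/[4pt]$. It gives a stationary distribution $\pi$ and constants $M$ and $\xi$.

Under $\pi$ the counter has finite mean, so the first and second rules are applied with the same probability, say $\eta$. Then each $a\neq0$ is output with probability
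\begin{equation}
 \frac{1-\eta}p+\frac\eta p=\frac1p,
 \label{eq:uniform}
\end{equation}
where the first term comes from the third rule and the second term from the second rule. So the output is exactly uniform in the steady state, whatever the source.

For a function $f$ of $(Q,s)$, let
\[
 \|f\|_\Phi\equiv\sup\frac{|f|}\Phi,\qquad
 \langle f\rangle\equiv\sum_{j\geq0}\|P^jf-\pi(f)\|_\Phi,\qquad
 \|f\|_*\equiv\sqrt{\pi(f)^2+\langle f\rangle^2}.
\]
With $M_1\equiv\max\{1,M/[1-\xi]\}$, Lemma \ref{lem:ergodic} gives
\begin{gather*}
 \|f-\pi(f)\|_\Phi\leq\langle f\rangle\leq M_1\min\{\|f\|_\Phi,\|f-\pi(f)\|_\Phi\},
 \qquad|\pi(f)|\leq2M_1\|f\|_\Phi,\\
 \langle Pf\rangle=\langle f\rangle-\|f-\pi(f)\|_\Phi\leq[1-1/M_1]\langle f\rangle.
\end{gather*}
In particular, $\|f\|_\Phi/\sqrt2\leq\|f\|_*\leq3M_1\|f\|_\Phi$.

Let $a_i\equiv\max|g_i|$ and
\[
 P_if(Q,s)\equiv\Ex\bigl[e^{g_i(z)}f(Q',s')\bigm|Q,s\bigr],
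\]
where $z$ is the output of one block and $(Q',s')$ is the next state. If $a_i\leq1$, then $\|[P_i-P]f\|_\Phi\leq4a_i\|f\|_\Phi$. In this case we also have $\pi(P_i1)\leq1+a_i^2$ by (\ref{eq:uniform}), because $g_i$ sums to zero. Writing $f=\pi(f)+[f-\pi(f)]$, we obtain
\begin{align*}
 |\pi(P_if)|&\leq[1+a_i^2]\,|\pi(f)|+8M_1a_i\langle f\rangle\\
 \langle P_if\rangle&\leq[1-1/M_1]\langle f\rangle+4M_1a_i\bigl[|\pi(f)|+\langle f\rangle\bigr].
\end{align*}
Let $L\equiv8M_1$. If $a_i\leq L^{-2}$, the operator norm of $P_i$ with respect to $\|\cdot\|_*$ is therefore at most the largest eigenvalue of
\[
 \begin{pmatrix}1+a_i^2&La_i\\La_i&1-1/L\end{pmatrix}.
\]
This eigenvalue is at most $1+[1+L^3]a_i^2$, since $2La_ixy\leq L^3a_i^2x^2+y^2/L$ for all real $x$ and $y$. If $a_i>L^{-2}$, then $\|P_if\|_\Phi\leq2e^{a_i}\|f\|_\Phi$ shows that the operator norm is at most $2Le^{a_i}$. In both cases the norm is at most $e^{\kappa_0a_i^2}$ for some $\kappa_0$ depending only on $L$. The left hand side of (\ref{eq:mask}) is the value of $P_1\cdots P_m1$ at a state $(0,s)$, where $\Phi=1$. Since $\|1\|_*=1$, we obtain (\ref{eq:mask}).

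Now let $g$ be a test function on $\F^{4rn}$. Assume first that $\xx'$ and $\xx''$ are generated independently by a $t$-regular source from fixed states. Given $\xx''$, the first two parts of $W\xx$ contribute to $g(W\xx)$ a test function of the outputs $z_1,\ldots,z_m$ produced by $\xx'$. Each of its components is a sum of at most $8rb$ translates of components of $g$. So its squared norm is at most $8rb$ times the corresponding part of $\|g\|^2$. The same holds for the last two parts given $\xx'$. By (\ref{eq:mask}) and the Cauchy--Schwarz inequality,
\[
 \Ex\bigl[e^{g(W\xx)}\bigr]\leq2e^{16rb\kappa_0\|g\|^2}.
\]
Since $\mu(\xx|s)\leq\sum_{s'}\mu(\xx'|s)\mu(\xx''|s')$, it follows that
\begin{equation}
 \sum_{\xx}\mu(\xx|s)e^{g(W\xx)}\leq2|\X|^de^{\kappa\|g\|^2}
 \label{eq:mgf}
\end{equation}
for every $t$-regular $\mu$, every $s$ and every $\kappa\geq16rb\kappa_0$. We fix such a $\kappa\geq1$ that also satisfies $e^{r/\kappa}\leq2^{R_0/2}$.

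Finally, let $h\geq R_0$. Consider a Markov type whose members satisfy $\hH(\xx)\leq h$ and $H(\xx)\geq R_0/2$. Then there are a $t$-regular $\mu$ and a state $s$ such that $\mu(\xx|s)\geq2^{-nh}$ on the whole type, where we take $\mu=\nu_{\xx}$ if $H(\xx)\leq h$. By (\ref{eq:mgf}), the image of this type has $\kappa$-size at most $2|\X|^d2^{nh}$. There are polynomially many such types.

There are at most $n^C2^{nR_0/2}$ sequences with $H(\xx)<R_0/2$. Since $a\leq\kappa a^2+1/[4\kappa]$, every $\ww\in\F^{4rn}$ satisfies $g(\ww)\leq\kappa\|g\|^2+rn/\kappa$. So the image of these sequences has $\kappa$-size at most $n^C2^{nR_0}$. Subadditivity gives (\ref{eq:size}).\hfill\QED

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof-main}

Take $W$ and $\kappa$ from Lemma \ref{lem:W}. Let $N\equiv4rn$ and $\rho\equiv R_0/[4r\log p]$, and take $k$ from Lemma \ref{lem:hash}. Let $J$ be the largest integer with $p^{p^J}\leq n$. Then $p^J\leq\log n$ and $J=\Theta(\log\log n)$. We define
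\[
 j(\xx)\equiv\left\lceil\frac{n\max\{\hH(\xx),R_0\}}{\log p}\right\rceil,\qquad
 \cS_j\equiv\{W\xx:j(\xx)=j\},\qquad
 l(j)\equiv j+\left\lceil\frac{2N}J\right\rceil.
\]
We have $\rho N\leq j(\xx)\leq rn$. For $j$ in this range and large $n$, we have $l(j)\leq N$, and (\ref{eq:size}) gives $|\cS_j|_\kappa\leq n^Cp^j$. Then
\[
 \Pr\left(\E,\ |\cS_j\cap\C_{G_{l(j)}}(\cc)|>n\right)
 \leq\left[[kN+1]^{2\log n}\,n^Cp^{-2N/J}\right]^J
 \leq p^{-3N/2},
\]
where the first inequality is (\ref{eq:load}) and the second holds for large $n$ because $J[\log n]^2=o(N)$. There are at most $Np^N$ pairs $(j,\cc)$, and $\Pr(\E)\geq1/2$. Hence we can fix $G$ such that
\[
 |\cS_j\cap\C_{G_{l(j)}}(\cc)|\leq n\quad\text{for all $j$ and $\cc$}.
\]

Number the members of each of these sets, and let $i(\xx)\leq n$ be the number given to $W\xx$. The pair $(j(\xx),i(\xx))$ takes at most $rn^2$ values, so for large $n$ it can be written with five digits in base $\lceil\sqrt n\rceil$. We represent each digit by a unit vector of length $\lceil\sqrt n\rceil$ and let $\mathrm{tag}(\xx)$ be their concatenation. Any two tags differ in at most $10$ places. Therefore $A\xx\equiv(\mathrm{tag}(\xx),GW\xx)$ is $\tau$-smooth with
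\[
 \tau\equiv10+25rb[k+3].
\]

The tag and the next $l(j(\xx))$ symbols determine $W\xx$, and hence $\xx$, among all sequences. Their total length is $j(\xx)+O(n/\log\log n)$, which is at most (\ref{eq:prefix}) for a suitable $C$.

It follows that, when $R\geq R_0+\varepsilon_n$, decoding can fail only if $\hH(\xx)>R-\varepsilon_n$. This gives (\ref{eq:markov}) by the definition of $\hH$. It gives (\ref{eq:main}) by $\hH(\xx)\leq H(\xx)$ and Lemma \ref{lem:type}.\hfill\QED

\subsection{Proof of Theorem \ref{thm:fast}}

Choose $W$, $\kappa$, $\rho$ and $k$ as above with $d=0$, $t=1$ and $R_0\equiv R/3$. Let $A\xx\equiv G_lW\xx$. This function is $25rb[k+3]$-smooth. It takes $O(n)$ operations because $G$ has $O(n)$ non-zero entries.

Call $\xx$ bad if there is $\xx'\neq\xx$ with $H(\xx')\leq H(\xx)$ and $A\xx'=A\xx$. Only bad sequences can be decoded incorrectly. From (\ref{eq:pair}) and (\ref{eq:size}),
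\[
 \Pr(\E,\ \xx\text{ is bad})\leq n^C2^{-n[R-\max\{H(\xx),R/3\}]}.
\]
By the union bound, the probability that $\E$ holds and some $\xx$ with $H(\xx)<R/3$ is bad is at most $n^C2^{-nR/3}$.

Let $f_U$ be the fraction of bad sequences in $\T_U$. For $H(U)\geq R/3$, the expectation of $f_U$ restricted to $\E$ is at most $n^C2^{-n|R-H(U)|^+}$. By Markov's inequality, the probability that $\E$ holds and some such $f_U$ exceeds $4[n+1]^{|\X|}$ times this bound is at most $1/4$. Since $\Pr(\E)\geq1/2$, there is one matrix $G$ with $f_U\leq n^C2^{-n|R-H(U)|^+}$ for all types $U$. For this matrix and every $X$, Lemma \ref{lem:type} bounds the error probability by
\[
 \sum_U2^{-nD(\nu_U\|\mu_X)}f_U\leq n^C2^{-nF_X(R)}.
\]
\hfill\QED

\subsection{Proof of Theorem \ref{thm:channel}}

Apply Lemma \ref{lem:hash} with $p=2$, $\kappa=1$, $\rho=1/2$ and $N=2rn$. Then $k$ is an absolute constant. Let $\ww(\xx,\uu)\equiv(\uu,\uu+\iota(\xx))$. Let $A(\xx,\uu)$ be the first $rn+\lceil nR_A\rceil$ symbols of $G\ww(\xx,\uu)$, and let $B(\xx,\uu)$ be the following symbols up to position $rn+\lceil nH(U)\rceil\leq N$. These are matrices with column weights at most $2[k+3]$.

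For a fixed $\xx$ and a test function $g$, the inequality $\cosh[a+a']\leq e^{a^2+a'^2}$ gives $\sum_{\uu}e^{g(\ww(\xx,\uu))}\leq2^{rn}e^{\|g\|^2}$. Hence, for every $\T\subset\X^n$,
\begin{equation}
 \bigl|\{\ww(\xx,\uu):\xx\in\T,\ \uu\in\F^{rn}\}\bigr|_1\leq2^{rn}|\T|.
 \label{eq:hidden}
\end{equation}

Below, all pairs belong to $\T_U\times\F^{rn}$. Fix a pair $(\xx,\uu)$. For each conditional type $U'|U$, let $K_{U'|U}$ be the number of other pairs $(\xx',\uu')$ with $\xx'\in\T_{U'|U}(\xx)$ and the same value of $A$. Let $K'$ be the number of other pairs with the same values of both $A$ and $B$. By (\ref{eq:pair}) and (\ref{eq:hidden}), the inequalities
\begin{equation}
 K_{U'|U}\leq n^C|\T_{U'|U}(\xx)|\,2^{-nR_A},\qquad K'\leq n^C
 \label{eq:good}
\end{equation}
hold for the expectations restricted to $\E$. There are polynomially many conditional types. So, after increasing $C$, Markov's inequality shows that all of (\ref{eq:good}) hold with probability at least $1/2$ given $\E$. Call the pair good in this case, and fix $G$ for which at least half of the pairs are good.

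By Lemma \ref{lem:type}, some value $\cc$ of $A$ is shared by at least $n^{-C}2^{nR_B}$ good pairs. Let $\M$ be the set of their values under $B$, and prescribe one of these pairs for each $\mm\in\M$. The bound on $K'$ gives $|\M|\geq n^{-C}2^{nR_B}$. None of these choices depends on the channel.

Let $(\xx,\uu)$ be a prescribed pair. Given its conditional type $V|U$, the channel output $\yy$ is uniform on $\T_{V|U}(\xx)$. Let $q(\xx')$ be the conditional probability that $H(\xx'|\yy)\leq H(U|V)$. By symmetry, $q(\xx')$ depends only on the conditional type of $\xx'$ given $\xx$. Then the conditional error probability is at most
\[
 \sum_{\substack{(\xx',\uu')\neq(\xx,\uu)\\A(\xx',\uu')=\cc}}q(\xx')
 \leq n^C2^{-nR_A}\sum_{\xx'\in\X^n}q(\xx')
 \leq n^C2^{-n[R_A-H(U|V)]},
\]
where the first inequality uses (\ref{eq:good}) and the second uses Lemma \ref{lem:type}. It is also at most $1$. The conditional type $V|U$ has probability at most $2^{-nD(\nu_{V|U}\|\mu_{Y|X}|\nu_U)}$, and summing over $V|U$ completes the proof.\hfill\QED

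\section{Conclusion}

We have shown that one smooth function attains the exponent $E_X(R)$ for all memoryless sources and all rates above a given $R_0>0$. It consists of an explicit injection, a matrix of bounded column weight and a short tag. The same lemmas give a linear-time source encoder and a channel code with untransmitted bits, both with the random coding exponent. We do not know whether Theorem \ref{thm:main} can be realized with efficient encoding and decoding, or whether $\tau$ can be made independent of $d$ and $t$.

\appendix
The following published results are used in the proofs.

\begin{lem}[{\cite[Chapter 2]{CK}}]
\label{lem:type}
There are at most $[n+1]^{|\X|}$ types and at most $[n+1]^{|\X||\Y|}$ conditional types. For $\xx\in\T_U$, we have $\nu_U^n(\xx)=2^{-nH(U)}$ and
\begin{gather*}
 [n+1]^{-|\X|}2^{nH(U)}\leq|\T_U|\leq2^{nH(U)},\qquad
 |\T_{V|U}(\xx)|\leq2^{nH(V|U)},\\
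 \mu_X(\T_U)\leq2^{-nD(\nu_U\|\mu_X)},\qquad
 \mu_{Y|X}(\T_{V|U}(\xx)|\xx)\leq2^{-nD(\nu_{V|U}\|\mu_{Y|X}|\nu_U)}.
\end{gather*}
In particular, $\nu_U^n(\T_U)\geq[n+1]^{-|\X|}$, and each of the sets $\{\xx':H(\xx')\leq h\}$ and $\{\xx':H(\xx'|\yy)\leq h\}$ has at most $n^C2^{nh}$ members for $n\geq2$.\hfill\QED
\end{lem}

\begin{lem}[{\cite[Theorems 1 and 4]{HO63}}]
\label{lem:hoeffding}
Draw $j$ items without replacement from a population in which a fraction $x$ is marked. For $x<a<1$, at least $aj$ marked items are drawn with probability at most $2^{-jD(a\|x)}$, where $D$ is the binary divergence.\hfill\QED
\end{lem}

\begin{lem}[{a special case of \cite[Theorem 1.1]{BA05}}]
\label{lem:ergodic}
Let $P$ be a Markov kernel on a countable set, let $\Phi\geq1$ be a function, and let $0<\delta<1$. Assume that a set $\mathcal{O}$ and a state $o^*\in\mathcal{O}$ satisfy $P(o,o^*)\geq\delta$ and $P\Phi(o)\leq2$ for $o\in\mathcal{O}$, and $P\Phi(o)\leq[1-\delta]\Phi(o)$ for $o\notin\mathcal{O}$. Then there is a unique stationary distribution $\pi$, and $\pi(\Phi)<\infty$. Furthermore, there are $M<\infty$ and $\xi<1$, depending only on $\delta$, such that
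\[
 |P^jf(o)-\pi(f)|\leq M\xi^j\Phi(o)
\]
for all $j\geq0$, all states $o$ and all $f$ with $|f|\leq\Phi$.\hfill\QED
\end{lem}

\end{document}
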